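\documentclass[12pt]{article}

\usepackage{mathtools,amssymb,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\numberwithin{equation}{section}

\title{Discriminant Analysis by Recursive Projection}
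\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic discriminant analysis (QDA) on a well chosen one-dimensional (1D) projection handles unequal covariances with few parameters. Its justification, however, requires Gaussian classes, and one direction may carry little of the available information. We show that recursion removes both limitations. We construct a tree of 1D quadratic rules that is affine invariant, has no tuning parameter and is computed in polynomial time. Given $n$ observations from any two log-concave classes in $\R^p$, its expected error is at most $e^{Cd/\theta}E_d+e^{C/\theta}(p/n)^{1-\theta}$ for all $d$ and all $\theta\in(0,1)$. Here $E_d$ is the least error of any rule on any $d$-dimensional projection, and $C$ is an absolute constant. Thus a sample size proportional to $p$ suffices to compete with every low-dimensional classifier. For fixed $d$, a refinement lowers the factor to $1+\delta$ in polynomial time. We also show that the exponential dependence on $d$ is unavoidable for efficient statistical query algorithms, and that no quadratic rule attains a bounded factor when $d=3$.
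\end{abstract}

\section{Introduction}\label{sec:intro}

Linear discriminant analysis (LDA) fits about $p$ parameters to data with $p$ features, but it cannot use a difference between class covariances. QDA can, at the cost of about $p^2$ parameters. A classical compromise is to project the data first and to choose the projection by its misclassification probability \citep{anderson1962,guseman1975}. \citet{wu2022} developed this idea for sample sizes $p<n<p^2$. Their method, QDA by projection (QDAP), minimizes the Gaussian formula for the error of a 1D quadratic rule. It is affine invariant and assumes no sparsity. For fixed $p$, it estimates the optimal direction consistently when that direction is unique.

As Wu and Hao remark, the minimizer of the Gaussian formula need not be a good direction for other distributions. Moreover, two classes may be well separated in a subspace of dimension two or three and poorly separated on every line. This raises a general question. Without a parametric model, can a computable classifier perform comparably to the best rule on the best low-dimensional projection, using no more data than LDA needs?

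Some assumption on the classes is necessary. For arbitrary distributions, even a constant-factor approximation to the best linear rule is intractable under standard lattice assumptions \citep{tiegel2023}. We assume that each class has a log-concave density. This nonparametric family contains the Gaussian distributions and the uniform distributions on convex bodies, and it allows skewness and arbitrary covariances. It has been used for discriminant analysis through density estimation \citep{cule2010}, but the minimax rate of density estimation deteriorates quickly with $p$ \citep{kim2016}.

Under this assumption the answer is yes. Let $E_d$ be the least error of a classifier that depends on $d$ linear combinations of the features. We prove three results.
\begin{enumerate}
\item A tree of 1D quadratic rules has error at most $C^dE_d+o(1)$ as soon as $n/p\to\infty$. The bound holds for all $d$ at once, and the remainder is nearly of the optimal order $p/n$ (Theorem~\ref{thm:main}).
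\item For fixed $d$ and $\delta>0$, error $(1+\delta)E_d+\epsilon$ is attainable with time and sample size polynomial in $p$ and $1/\epsilon$ (Theorem~\ref{thm:ptas}).
\item Statistical query algorithms of polynomial complexity cannot avoid a factor exponential in $d$ (Theorem~\ref{thm:sq}).
\end{enumerate}

Two facts drive the first result. If two log-concave classes are well separated by some $d$-dimensional rule, then either a hyperplane nearly separates them or their variances differ greatly in some direction. These alternatives correspond to the two cases in which \citet[Proposition~1]{wu2022} find the optimal direction explicitly. We prove this with the correct dependence on $d$ by using the solution of Bourgain's slicing problem \citep{klartag2025}. Next, a 1D quadratic rule divides the space into at most three convex pieces. On each piece the classes are again log-concave, so the first fact can be applied again. The Gaussian family has no such closure property.

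The closest earlier guarantees come from agnostic learning. Constant-factor approximations to the best linear rule are known when the \emph{pooled} distribution of the features is log-concave \citep{awasthi2017,zheng2026}. \citet{dkm2026} treat structured multi-index classes, such as multiclass linear rules, in that setting. Factors $1+\delta$ are known when the pooled distribution is uniform on the sphere or Gaussian \citep{daniely2015,dikm2026}. These assumptions and ours are not comparable. In discriminant analysis the pooled distribution is a mixture, and it is far from log-concave when the class means or scales differ greatly. For two log-concave measures, \citet{boedihardjo2026} give conditions on the means and covariances under which one quadratic rule separates them. We show in Section~\ref{sec:examples} that one quadratic rule cannot give our guarantee. To our knowledge, no constant-factor approximation to $E_d$ in polynomial time was previously available for log-concave classes.

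\section{Classification by Recursive 1D Projection}\label{sec:method}

\subsection{Optimal projections for log-concave data}

Let $\bX\in\R^p$ have label $Y\in\{0,1\}$, with arbitrary positive prior probabilities. Throughout, the law $P_k$ of $\bX|\{Y=k\}$ has a log-concave density, and $\bSigma_k$ is its covariance matrix. The error of a rule $\psi$ is $R(\psi)=\rP(\psi(\bX)\ne Y)$. We write $C$ for absolute constants that may change from line to line, and $t_+=\max(t,0)$.

For $1\le d\le p$, a \emph{$d$-dimensional rule} has the form $\psi(\bx)=g(\bA\bx)$, where $\bA$ is a $d\times p$ matrix of rank $d$ and $g\colon\R^d\to\{0,1\}$ is any measurable function. With both infima taken over these rules, define
\begin{equation}\label{eq:Ed}
E_d=\inf_\psi R(\psi),\qquad
\omega_d=\inf_\psi\,\{P_0(\psi=1)+P_1(\psi=0)\}.
\end{equation}
For Gaussian classes, $E_1$ is the error at the optimal direction of QDAP. The Bayes error is $E_p$. The quantity $\omega_d$ measures the same overlap without reference to the priors.

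We compare $\omega_d$ with two 1D quantities. For independent $\bX_0\sim P_0$ and $\bX_1\sim P_1$, let
\begin{equation}\label{eq:hrho}
h=\min_{\balpha\ne\bzero}\rP(\balpha^\sT\bX_1\le\balpha^\sT\bX_0),\qquad
\rho^2=\max_{\balpha\ne\bzero}\max\left\{\frac{\balpha^\sT\bSigma_1\balpha}{\balpha^\sT\bSigma_0\balpha},\frac{\balpha^\sT\bSigma_0\balpha}{\balpha^\sT\bSigma_1\balpha}\right\}.
\end{equation}
A small $h$ means separation in location, and a large $\rho$ means separation in scale.

\begin{proposition}\label{prop:overlap}
There is an absolute constant $L\ge1$ such that, for any two log-concave densities on $\R^p$ and any $d\le p$,
\[
\omega_d\ge h^2(24L\rho)^{-d}.
\]
\end{proposition}

Thus a sufficiently accurate $d$-dimensional rule is always accompanied by a useful direction of one of two kinds. We can search for that direction without estimating the subspace or the rule.

\subsection{Method and computation}

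Algorithm~\ref{alg:split} makes one split. Its input consists of observations $\bx_k^1,\dots,\bx_k^{N_k}$ from class $k=0,1$, with $N=\min(N_0,N_1)>p$. Let $\hat P_k$ and $\hat\bSigma_k$ be their empirical distribution and its covariance matrix. Two candidate directions are the generalized eigenvectors used to initialize QDAP. The third solves a linear program and takes the place of the LDA direction. A 1D quadratic rule is determined by an interval, which we fit directly.

\begin{algorithm}[ht]
\caption{One split}\label{alg:split}
\begin{algorithmic}[1]
\State Let $\hat\balpha_1$ minimize $\sum_{i=1}^N\{1-\balpha^\sT(\bx_1^i-\bx_0^i)\}_+$ over $\balpha\in\R^p$.
\State Let $\hat\balpha_2$ and $\hat\balpha_3$ maximize and minimize $\balpha^\sT\hat\bSigma_1\balpha/\balpha^\sT\hat\bSigma_0\balpha$.
\State Choose $\hat\balpha\in\{\hat\balpha_1,\hat\balpha_2,\hat\balpha_3\}$ and $\hat J=[a,b]$ to maximize $|\hat P_0(\hat\balpha^\sT\bx\in\hat J)-\hat P_1(\hat\balpha^\sT\bx\in\hat J)|$.
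\State \Return the sets $\{\hat\balpha^\sT\bx<a\}$, $\{a\le\hat\balpha^\sT\bx\le b\}$ and $\{\hat\balpha^\sT\bx>b\}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tree} repeats the split on $n\ge3p$ independent copies of $(\bX,Y)$. The splits form a ternary tree. A \emph{pruned tree} $T$ is a subtree containing the root in which every node keeps all of its children or none, together with a class label at each leaf. We identify $T$ with the resulting classifier and write $|T|$ for its number of nodes.

\begin{algorithm}[ht]
\caption{Discriminant analysis by recursive projection}\label{alg:tree}
\begin{algorithmic}[1]
\State Set $D=\lceil\log_3(n/p)\rceil$ and $\cS_0=\{\R^p\}$. Form $D+1$ disjoint batches of $m=\lfloor n/(D+1)\rfloor$ observations.
\For{$j=1,\dots,D$}
\State For each cell of $\cS_{j-1}$ that contains more than $p$ observations of each class from batch $j$, apply Algorithm~\ref{alg:split} to those observations and divide the cell accordingly. Keep the other cells. Call the new partition $\cS_j$.
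\EndFor
\State \Return the pruned tree $\hat T$ that minimizes $2|T|$ plus the number of errors of $T$ on batch $D+1$.
\end{algorithmic}
\end{algorithm}

The final partition has at most $3^D\le3n/p$ cells. Each split needs a linear program, an eigenvalue computation and sorting, and the pruning takes one pass from the leaves to the root. The running time is therefore polynomial in $n$ and $p$. Like LDA and QDAP, the method is invariant under invertible affine transformations of the data. Indeed, each objective is invariant. Ties within a split can be broken invariantly by first mapping $p+1$ of its observations to the vertices of a fixed simplex.

With more data, the constant labels on the cells can be replaced by polynomial rules. Let $\ell(t,0)=t_+$ and $\ell(t,1)=(1-t)_+$. The second step of Algorithm~\ref{alg:poly} is again a linear program.

\begin{algorithm}[ht]
\caption{Polynomial refinement of degree $K$}\label{alg:poly}
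\begin{algorithmic}[1]
\State Compute the partition $\cS_D$ of Algorithm~\ref{alg:tree} from $n_1$ observations.
\State On $n_2$ further observations, let $\hat q$ minimize $\sum_i\ell(q(\bx^i),y^i)$ over the functions $q$ that are polynomials of degree at most $K$ on each cell.
\State \Return the rule $1\{\hat q(\bx)>t\}$, where $t\in[0,1]$ minimizes the number of errors on these $n_2$ observations.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

Our main result compares one classifier with the optimal projections of all dimensions. Expectations are over the training data.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For any two log-concave classes in $\R^p$ and any $n\ge3p$, the output of Algorithm~\ref{alg:tree} satisfies
\begin{equation}\label{eq:main}
\Ex R(\hat T)\le e^{Cd/\theta}E_d+e^{C/\theta}\left(\frac pn\right)^{1-\theta}
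\end{equation}
for all $1\le d\le p$ and all $0<\theta<1$.
\end{theorem}

The bound does not involve the priors, the condition numbers of the covariance matrices, or any smoothness of the optimal rule. The optimal projection need not be unique. The remainder depends only on $n/p$, so it tends to zero throughout the range $p\ll n<p^2$ for which QDAP was designed.

Theorem~\ref{thm:main} is informative when $E_d$ is small. The next result covers every value of $E_d$.

\begin{theorem}\label{thm:ptas}
There are absolute constants $C,C'$ such that the following holds. For every $d\ge1$ and $\delta>0$ there is a degree $K=K(d,\delta)$ such that, for any $p\ge d$, any two log-concave classes in $\R^p$ and any $0<\epsilon<1$, Algorithm~\ref{alg:poly} with
\[
n_1=\lceil Cp/\epsilon^2\rceil,\qquad n_2=\lceil C'(p+1)^K/\epsilon^4\rceil
\]
returns a rule $\hat\psi$ with $\Ex R(\hat\psi)\le(1+\delta)E_d+\epsilon$.
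\end{theorem}

The degree does not depend on $\epsilon$. Hence the cost is polynomial in both $p$ and $1/\epsilon$, and the relative accuracy can be kept when $E_d$ is as small as a negative power of $p$.

We turn to lower bounds. A \emph{statistical query algorithm} \citep{kearns1998} adaptively chooses functions $\phi\colon\R^p\times\{0,1\}\to[0,1]$. For each one it receives an arbitrary number within a tolerance $\tau$ of $\Ex\phi(\bX,Y)$. It may be randomized and may return any classifier. The model describes procedures based on sample averages, with $\tau$ playing the role of $n^{-1/2}$.

\begin{theorem}\label{thm:sq}
For every $a\ge1$ there are $c_a>0$ and $p_a$ such that the following holds for $p\ge p_a$ and $1\le d\le p^{1/4}$. For every statistical query algorithm making at most $\exp(p^{1/4})$ queries of tolerance $p^{-a}$, there are two log-concave classes with equal priors, and valid answers to the queries, for which its output $\hat\psi$ satisfies
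\[
\Ex R(\hat\psi)\ge\tfrac12-2p^{-a},\qquad\text{although}\qquad E_d\le\tfrac12e^{-c_ad}.
\]
\end{theorem}

In this model, therefore, any fixed polynomial budget forces a factor exponential in $d$, which matches the dependence in Theorem~\ref{thm:main}. The case $d=1$ shows that the factor cannot be brought arbitrarily close to one with a fixed power of $p$. This accounts for the dependence of the exponent on $\delta$ in Theorem~\ref{thm:ptas}.

\section{Examples}\label{sec:examples}

\subsection{Gaussian plug-in rules}

Let $p=1$, and let the classes be uniform on $[0,1]$ and $[1,3]$ with equal priors. Then $E_1=0$. The point $1$ lies $\sqrt3$ standard deviations from each class mean, so the two fitted Gaussian densities differ there by a factor of two. The population version of QDAP thus assigns a neighborhood of $1$ to the first class and has positive error. It satisfies no bound of the form \eqref{eq:main}.

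\subsection{Arbitrary quadratic rules}

The preceding failure can be repaired by moving a threshold. The next one affects every quadratic rule, including QDA on all the features. Consider the wedges
\[
W_1=\{\bx\in\R^3:|x_2|\le1+x_3\},\qquad W_0=\{\bx\in\R^3:|x_1|\le1-x_3\}.
\]

\begin{proposition}\label{prop:wedge}
Let class $k$ be uniform on $W_k\cap[-s,s]^3$, with equal priors. Then
\[
\inf_{\deg q\le2}R(1\{q>0\})\big/E_3\to\infty\qquad\text{as }s\to\infty.
\]
\end{proposition}

For the same classes, Theorem~\ref{thm:main} gives a limiting error at most $CE_3$, uniformly in $s$.

\subsection{Separable classes}

If $E_d=0$ for some $d$, optimizing $\theta$ in \eqref{eq:main} gives
\[
\Ex R(\hat T)\le\frac pn\exp\left\{C\sqrt{\log(n/p)}\right\}.
\]
One such case is a pair of classes that are uniform on the two halves of a ball cut by an unknown hyperplane through its center. For this family, no classifier has worst-case expected error of smaller order than $p/n$ \citep{long1995}. So the exponent in the remainder of \eqref{eq:main} cannot be raised above one.

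\section{Discussion}\label{sec:discussion}

We have shown that repeated 1D quadratic rules compete with arbitrary rules on low-dimensional projections, for all log-concave classes and at a sample size proportional to $p$. The results are theoretical. Our constants are large, and we have not studied the method numerically. Theorem~\ref{thm:sq} concerns statistical query algorithms and is not a lower bound for all polynomial-time procedures.

Several ingredients have earlier sources. \citet{friedman1977} split cells by comparing empirical class distributions, \citet{loh1997} used QDA to place splits, and penalized pruning is due to \citet{breiman1984}. We measure progress by the square-root potential of \citet{kearns1999}. Their analysis assumes that a useful split exists at every node. Proposition~\ref{prop:overlap} shows that, for log-concave classes, one exists until the node is competitive with every $d$-dimensional rule. The convolution step in its proof is a functional form of an argument on intersections of convex bodies \citep{milman2000}. Theorem~\ref{thm:ptas} follows the plan of \citet{daniely2015}, in which a constant-factor solution is improved by the polynomial regression of \citet{kalai2008}. It uses one-sided approximation, as in \citet{kanade2014}. Theorem~\ref{thm:sq} applies the hidden direction construction of \citet{dks2017} and the correlation method of \citet{feldman2017}.

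Two questions remain. We do not know whether a factor $C^d$ can be combined with a remainder of exactly the order $p/n$. Also, the multivariate $t$ distributions in the simulations of \citet{wu2022} are not log-concave. It would be useful to extend Theorem~\ref{thm:main} to such heavy-tailed classes.

\appendix
\section{Appendix}

\subsection{Known results}

We use the following facts.
\begin{enumerate}
\item[(F1)] Log-concavity of densities is preserved by surjective affine maps, products, convolution and conditioning on a convex set of positive probability. The distribution function of a log-concave density on $\R$ is log-concave. For each $d$ there is $\lambda>0$ such that $\int\cosh(\lambda\|\bx\|)f(\bx)\,d\bx\le2$ for every log-concave density $f$ on $\R^d$ with mean zero and identity covariance. See \citet[Chapters 1 and 2]{brazitikos2014}.

\item[(F2)] There is an absolute constant $L\ge1$ such that every log-concave density $f$ on $\R^d$ with covariance $\bGamma$ satisfies $\sup f\le L^d(\det\bGamma)^{-1/2}$. This is the slicing theorem of \citet{klartag2025}, which builds on \citet{guan2024}. For the equivalence of its versions for convex bodies and for densities, see \citet[Chapter 2]{brazitikos2014}.

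\item[(F3)] Let $\hat\bSigma$ be the empirical covariance of $N>p$ independent observations from a log-concave density on $\R^p$ with covariance $\bSigma$. Then $\frac12\bSigma\preceq\hat\bSigma\preceq2\bSigma$ with probability at least $1-C(p/N)^{1/3}$. To see this, standardize the density. Theorem~1.1 of \citet{srivastava2013} applies with $\eta=2$ by the tail bound of \citet{paouris2006}. For $N\ge Cp$, it bounds the expected operator norm error of the second moment matrix by $C(p/N)^{1/3}$. Centering adds $\Ex\|\bar\bx\|^2=p/N$, and Markov's inequality gives the claim. For smaller $N$ the claim is vacuous.

\item[(F4)] For a class of sets of VC dimension $V$, the expected supremum of the absolute difference between empirical and true probabilities, from $N$ observations, is at most $C\sqrt{V/N}$ \citep[Section 8.3]{vershynin2018}. The sets $\{\balpha^\sT\bx\in J\}$, with $J$ an interval, have VC dimension at most $Cp$. The sets $\{q>0\}$, with $q$ in a linear space of dimension $V$, have VC dimension at most $V$.
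\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:overlap}}

Fix $\bA$ of rank $d$. Let $f_k$ be the density of $\bA\bX_k$ and let $\bGamma_k=\bA\bSigma_k\bA^\sT$. Every rule $\psi=g(\bA\,\cdot)$ satisfies $P_0(\psi=1)+P_1(\psi=0)\ge\int\min(f_0,f_1)$, so it suffices to bound this integral from below.

The density of $\bA(\bX_1-\bX_0)$ is $u(\bz)=\int f_1(\bx+\bz)f_0(\bx)\,d\bx$. It is continuous and log-concave. By (F2) and $\bGamma_0+\bGamma_1\preceq2\rho^2\bGamma_k$,
\begin{equation}\label{eq:uupper}
u(\bzero)=\int f_0f_1\le\frac{(\sqrt2L\rho)^d}{\det(\bGamma_0+\bGamma_1)^{1/2}}\int\min(f_0,f_1).
\end{equation}

For any $\bz_0$, log-concavity gives $\sqrt{u(\bz)u(\bz_0)}\le u((\bz+\bz_0)/2)$. Integrating over $\bz$ and taking the supremum over $\bz_0$, we obtain $\int\sqrt u\le2^d(\sup u)^{-1/2}$. The convex set $\{u>u(\bzero)\}$ does not contain the origin. Hence there is $\bv\ne\bzero$ such that $u\le u(\bzero)$ on $\{\bv^\sT\bz<0\}$. This half-space has probability at least $h$, since $\bA^\sT\bv\ne\bzero$ and its boundary has probability zero. Therefore
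\[
h\le\int_{\{u\le u(\bzero)\}}u\le\sqrt{u(\bzero)}\int\sqrt u\le2^d\sqrt{u(\bzero)/\sup u}.
\]
The entropy of $u$ is at least $-\log\sup u$, and it is at most the entropy of a Gaussian with covariance $\bGamma_0+\bGamma_1$. It follows that
\begin{equation}\label{eq:ulower}
u(\bzero)\ge h^24^{-d}\sup u\ge\frac{h^24^{-d}(2\pi e)^{-d/2}}{\det(\bGamma_0+\bGamma_1)^{1/2}}.
\end{equation}
Combine \eqref{eq:uupper} and \eqref{eq:ulower}, and use $8\sqrt{\pi e}<24$. \qed

\subsection{Analysis of one split}

For a vector $\balpha$ and an interval $J$, put
\[
\beta(\balpha,J)=1-|P_0(\balpha^\sT\bx\in J)-P_1(\balpha^\sT\bx\in J)|,\qquad
\beta(\balpha)=\inf_J\beta(\balpha,J).
\]

\begin{lemma}\label{lem:split}
Apply Algorithm~\ref{alg:split} to independent samples of fixed sizes $N_0,N_1>p$ from two log-concave densities. Then, for every $d\le p$,
\[
\Ex\beta(\hat\balpha,\hat J)\le C\left\{\omega_d^{1/(6d)}+(p/N)^{1/4}\right\}.
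\]
\end{lemma}

\begin{proof}
On a finite sample, every interval selects the same points as some closed bounded interval. By (F4) and the choice in step 3,
\begin{equation}\label{eq:select}
\Ex\beta(\hat\balpha,\hat J)\le\Ex\min_{1\le j\le3}\beta(\hat\balpha_j)+C\sqrt{p/N}.
\end{equation}

\emph{Separation in location.} Let $\bZ=\bX_1-\bX_0$ and $H(\balpha)=\rP(\balpha^\sT\bZ\le0)$. For $\balpha\ne\bzero$, choose $t$ with $P_0(\balpha^\sT\bx>t)=P_1(\balpha^\sT\bx\le t)$. By independence, the square of this common value is at most $H(\balpha)$. Taking $J=(t,\infty)$ gives
\begin{equation}\label{eq:betaH}
\beta(\balpha)\le2\sqrt{H(\balpha)}.
\end{equation}
This also holds for $\balpha=\bzero$, since $H(\bzero)=1$.

We next show that
\begin{equation}\label{eq:hinge}
\inf_{\balpha}\Ex(1-\balpha^\sT\bZ)_+\le4h.
\end{equation}
Comparisons of this kind for log-concave tails are classical \citep{pinelis1998}. If $h\ge1/4$, take $\balpha=\bzero$. Otherwise, let $\balpha$ attain the minimum in \eqref{eq:hrho}, and let $F$ be the distribution function of $U=\balpha^\sT\bZ$. If $h=0$, then $U>0$ almost surely and $\Ex(1-U/s)_+\to0$ as $s\downarrow0$. If $h>0$, choose $s>0$ with $F(s)=eh$. Since $F(0)=h$, concavity of $\log F$ gives $F(t)\le he^{t/s}$ for $t\le0$. Thus
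\[
\Ex(1-U/s)_+=\frac1s\int_{-\infty}^sF(t)\,dt\le h+eh\le4h,
\]
which proves \eqref{eq:hinge}.

The vectors $\bx_1^i-\bx_0^i$, $i\le N$, are independent copies of $\bZ$, and $1\{t\le0\}\le(1-t)_+$. By the definition of $\hat\balpha_1$, \eqref{eq:hinge} and (F4), we have $\Ex H(\hat\balpha_1)\le4h+C\sqrt{p/N}$. Now \eqref{eq:betaH} and Jensen's inequality give
\begin{equation}\label{eq:location}
\Ex\beta(\hat\balpha_1)\le4\sqrt h+C(p/N)^{1/4}.
\end{equation}

\emph{Separation in scale.} Suppose that the event in (F3) holds for both classes. Every empirical variance ratio is then within a factor of four of the true one. So in one of the directions $\hat\balpha_2,\hat\balpha_3$, one class has standard deviation $\sigma$ and the other has standard deviation at least $\rho\sigma/4$. Let $J$ have radius $\rho^{1/3}\sigma$ and be centered at the mean of the first class. By Chebyshev's inequality, that class gives probability at most $\rho^{-2/3}$ to the complement of $J$. By (F2) in dimension one, the other class gives probability at most $8L\rho^{-2/3}$ to $J$. Since $\beta\le1$ in all cases,
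\begin{equation}\label{eq:scale}
\Ex\min\{\beta(\hat\balpha_2),\beta(\hat\balpha_3)\}\le9L\rho^{-2/3}+C(p/N)^{1/3}.
\end{equation}

Let $\mu=\min(h,1/\rho)\le1$. Inequalities \eqref{eq:select}, \eqref{eq:location} and \eqref{eq:scale} give $\Ex\beta(\hat\balpha,\hat J)\le C\{\sqrt\mu+(p/N)^{1/4}\}$. By Proposition~\ref{prop:overlap},
\[
\omega_d\ge\mu^{d+2}(24L)^{-d}\ge\{\mu/(24L)\}^{3d}.
\]
Hence $\sqrt\mu\le C\omega_d^{1/(6d)}$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a $d$-dimensional rule $\psi$. For a convex cell $S$, define
\begin{gather*}
w_k(S)=\rP(\bX\in S,\,Y=k),\qquad \err(S)=\rP(\bX\in S,\,\psi(\bX)\ne Y),\\
M(S)=\min\{w_0(S),w_1(S)\},\qquad B(S)=\sqrt{w_0(S)w_1(S)}.
\end{gather*}
The best constant label on $S$ contributes $M(S)$ to the error, and $M(S)\le B(S)$. When a cell is divided, the sum of $\err$ is unchanged, and the sums of $M$ and of $B$ do not increase. The \emph{successors} of $S\in\cS_{j-1}$ are its three children if it is split in round $j$, and $S$ itself otherwise.

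\begin{lemma}\label{lem:contract}
There is an absolute constant $C_1\ge2$ such that, conditionally on the first $j-1$ batches, every $S\in\cS_{j-1}$ with $M(S)>0$ satisfies
\[
\Ex\sum_{S'}B(S')\le C_1B(S)\left[\left\{\frac{\err(S)}{M(S)}\right\}^{1/(12d)}+\left\{\frac p{mM(S)}\right\}^{1/8}\right],
\]
where $S'$ runs over the successors of $S$.
\end{lemma}

\begin{proof}
The sum never exceeds $B(S)$, so we may assume $mM(S)>2p$. Let $P_k^S$ be $P_k$ conditioned on $S$. Both conditional laws have log-concave densities. Also,
\[
\err(S)=w_0(S)P_0^S(\psi=1)+w_1(S)P_1^S(\psi=0),
\]
so the value of $\omega_d$ for the pair $(P_0^S,P_1^S)$ is at most $\err(S)/M(S)$.

The number $N_k$ of observations of class $k$ from batch $j$ in $S$ is binomial with mean $mw_k(S)$. By Chebyshev's inequality, $\min(N_0,N_1)\ge mM(S)/2>p$ except with probability at most $8/\{mM(S)\}$. Given which observations fall in $S$ and their labels, these observations form independent samples from $P_0^S$ and $P_1^S$. Thus Lemma~\ref{lem:split} applies outside the exceptional event.

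Let $a_i$ and $b_i$, $i=1,2,3$, be the probabilities of the children under $P_0^S$ and $P_1^S$. With $\beta$ computed for this pair, $\sum_i\min(a_i,b_i)\le\beta(\hat\balpha,\hat J)$. By the Cauchy--Schwarz inequality,
\[
\frac{\sum_{S'}B(S')}{B(S)}=\sum_i\sqrt{a_ib_i}
\le\Big\{\sum_i\min(a_i,b_i)\sum_i\max(a_i,b_i)\Big\}^{1/2}
\le\sqrt{2\beta(\hat\balpha,\hat J)}.
\]
Apply Jensen's inequality and Lemma~\ref{lem:split}. The exceptional event adds at most $8/\{mM(S)\}\le8[p/\{mM(S)\}]^{1/8}$ to the expected ratio.
\end{proof}

\begin{lemma}\label{lem:prune}
Conditionally on the first $D$ batches,
\[
\Ex R(\hat T)\le\min_T\{2R(T)+4|T|/m\},
\]
where the minimum is over all pruned trees.
\end{lemma}

\begin{proof}
Let $Z_T$ be the number of errors of $T$ on the last batch. It is binomial, so
\[
\Ex e^{-Z_T}=\{1-(1-e^{-1})R(T)\}^m\le e^{-mR(T)/2}.
\]
A pruned tree is determined by listing its nodes in depth-first order and marking each as internal, a leaf labeled $0$, or a leaf labeled $1$. Hence at most $3^s$ pruned trees have $s$ nodes. By Jensen's inequality,
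\[
\Ex\max_T\{mR(T)/2-Z_T-2|T|\}\le\log\sum_Te^{-2|T|}\le\log\sum_{s\ge1}(3e^{-2})^s<0.
\]
Therefore $m\Ex R(\hat T)/2\le\Ex(Z_{\hat T}+2|\hat T|)\le mR(T)+2|T|$ for every $T$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Put $r=n/p\ge3$ and
\[
\gamma=3^{-2/\theta},\qquad\kappa=2C_1/\gamma,\qquad t=\lceil(\theta/2)\log_3r\rceil\le D.
\]
Call a cell \emph{settled} if
\[
M(S)\le\kappa^{12d}\err(S)+\kappa^8p/m.
\]
If $S$ is not settled, both terms in the bracket of Lemma~\ref{lem:contract} are less than $1/\kappa$. The expected sum of $B$ over its successors is then at most $\gamma B(S)$.

Call the cell of $\cS_0$ \emph{active}. Call a cell of $\cS_j$ active if it is a successor of an active cell of $\cS_{j-1}$ that is not settled. Let $B_j$ be the sum of $B(S)$ over the active cells of $\cS_j$. Then $B_0\le1$ and $\Ex B_j\le\gamma\Ex B_{j-1}$, so
\[
\Ex B_t\le\gamma^t\le1/r.
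\]

Form a pruned tree $T^*$ by stopping each branch at its first settled cell or after round $t$, whichever comes first. Give each leaf its more probable label. This tree is determined by the population and the first $t$ batches. It has at most $3^t$ leaves and at most $2\cdot3^t$ nodes. Each leaf is either settled or an active cell of $\cS_t$. The leaves are disjoint, so their values of $\err$ sum to $R(\psi)$. Consequently,
\begin{equation}\label{eq:Tstar}
\Ex R(T^*)\le\kappa^{12d}R(\psi)+3^t\kappa^8p/m+1/r.
\end{equation}

We have $3^t\le3r^{\theta/2}$. Also $m\ge n/\{2(D+1)\}$ and $D+1\le3\log r\le(6/\theta)r^{\theta/2}$. Thus
\[
3^tp/m\le(36/\theta)\,r^{\theta-1}.
\]
Lemma~\ref{lem:prune} gives $\Ex R(\hat T)\le2\Ex R(T^*)+8\cdot3^t/m$. Since $\kappa\le e^{C/\theta}$, inserting \eqref{eq:Tstar} and taking the infimum over $\psi$ proves \eqref{eq:main}. \qed

The partition $\cS_D$ refines the leaves of $T^*$. So the same proof gives
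\begin{equation}\label{eq:partition}
\Ex\sum_{S\in\cS_D}M(S)\le e^{Cd/\theta}E_d+e^{C/\theta}(p/n)^{1-\theta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ptas}}

The two classes may have very different weights in a cell, and we need an approximation error proportional to the smaller weight. Approximation from one side provides this.

\begin{lemma}\label{lem:onesided}
Let $\phi$ be continuous on $\R^d$ with compact support, let $\lambda,\xi>0$, and put $W(\bx)=\cosh(\lambda\|\bx\|)$. There is a polynomial $q$ with $\phi-\xi W\le q\le\phi$ everywhere.
\end{lemma}

\begin{proof}
The functions $q/W$, with $q$ a polynomial, are dense in $C_0(\R^d)$. Indeed, suppose that a finite signed measure $\nu$ annihilates them. Then $\nu/W$ has a finite exponential moment and all its moments vanish. Its Fourier transform is real analytic with zero Taylor series at the origin, so $\nu=0$. Density follows from the Hahn--Banach theorem.

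Choose a polynomial $q_0$ with $|\phi-q_0|\le\xi W/4$. The Taylor polynomials $W_j=\sum_{i=0}^j(\lambda\|\bx\|)^{2i}/(2i)!$ increase to $W$, uniformly on balls. Fix $j_0$ with $2j_0>\deg q_0$. Outside some ball, $|\phi-q_0|\le\xi W_{j_0}/2$. On that ball, $W_j\ge W/2$ for some $j\ge j_0$. Hence $|\phi-q_0|\le\xi W_j/2$ everywhere, and $q=q_0-\xi W_j/2$ has the required property.
\end{proof}

\begin{lemma}\label{lem:approx}
For every $d$ and $\eta>0$ there is $K\ge1$ with the following property. If $f$ is a log-concave probability density on $\R^d$ and $g$ is any integrable log-concave function, then some polynomial $q$ of degree at most $K$ satisfies
\[
\int q_+\,g+\int(1-q)_+\,f\le\int\min(f,g)+\eta.
\]
\end{lemma}

\begin{proof}
After an affine change of variables, $f$ has mean zero and identity covariance. Then $f\le\Lambda=L^d$ by (F2). By Chebyshev's inequality, there is $s=s(d,\eta)$ such that $f$ has mass at most $\eta/4$ outside $[-s,s]^d$. Choose an integer $l$ with $(2s)^d\Lambda/l\le\eta/4$, and consider the $2l$ convex sets
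\[
\{f\ge j\Lambda/l\},\qquad\{g\ge j\Lambda/l\},\qquad j=1,\dots,l.
\]
Divide $[-s,s]^d$ into cubes of side $\zeta\le1$. Call a cube \emph{regular} if each of these sets either contains it or is disjoint from it. Any other cube meets the boundary of one of the sets. The points of $[-s,s]^d$ within distance $\zeta\sqrt d$ of the boundary of a convex set have volume at most $C(d,s)\zeta$, by the monotonicity of surface area for convex bodies. We can therefore choose $\zeta=\zeta(d,\eta)$ so that $f$ has mass at most $\eta/4$ on the irregular cubes.

Let $G$ be the union of the regular cubes $Q$ with $\int_Qg<\int_Qf$. On a regular cube, either $g\ge\Lambda\ge f$ throughout, or both $f$ and $g$ have oscillation at most $\Lambda/l$. In both cases,
\[
\min\Big(\int_Qf,\int_Qg\Big)\le\int_Q\min(f,g)+\zeta^d\Lambda/l.
\]
Sum over the regular cubes and add the mass of $f$ elsewhere. This gives
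\begin{equation}\label{eq:grid}
\int_Gg+\int_{G^c}f\le\int\min(f,g)+3\eta/4.
\end{equation}

Let $N_*$ be the number of cubes and put $\xi=\eta/\{4N_*(\Lambda+2)\}$. For each cube $Q$, choose a continuous $\phi_Q$ with values in $[0,1]$, supported in the interior of $Q$, such that $\int(1_Q-\phi_Q)\le\xi$. Apply Lemma~\ref{lem:onesided} to $\phi_Q$, with $\lambda$ as in (F1). We obtain a polynomial $q_Q\le\phi_Q$ with $\int(1_Q-q_Q)f\le(\Lambda+2)\xi$. These finitely many polynomials depend only on $d$ and $\eta$. Let $K\ge1$ bound their degrees.

The polynomial $q=\sum_{Q\subset G}q_Q$ satisfies $q\le1_G$. Hence $\int q_+g\le\int_Gg$, and
\[
\int(1-q)_+f=\int(1-q)f\le\int_{G^c}f+\eta/4.
\]
Together with \eqref{eq:grid}, this proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ptas}:}
Take $\theta=1/2$ in \eqref{eq:partition}. If the constant in $n_1$ is large enough, then
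\[
\Ex\sum_{S\in\cS_D}M(S)\le A_dE_d+\epsilon/2,\qquad A_d=e^{Cd},
\]
and $\cS_D$ has at most $C/\epsilon^2$ cells. Let $K$ be given by Lemma~\ref{lem:approx} with $\eta=\min(1,\delta/A_d)$.

Fix a $d$-dimensional rule $\psi$ with projection matrix $\bA$, and condition on the first sample. Consider a cell $S$ with $0<w_1(S)\le w_0(S)$. Let $f$ be the density of $\bA\bX$ under $P_1^S$. Let $g$ be $w_0(S)/w_1(S)$ times its density under $P_0^S$. Then $w_1(S)\int\min(f,g)\le\err(S)$. By Lemma~\ref{lem:approx}, there is a polynomial $q_S$ of degree at most $K$ with
\[
\Ex\big[\ell(q_S(\bA\bX),Y)\,1\{\bX\in S\}\big]\le\err(S)+\eta M(S).
\]
If $0<w_0(S)<w_1(S)$, the same follows by exchanging the classes, since $\ell(1-t,y)=\ell(t,1-y)$. If $M(S)=0$, one of the constants $0$ and $1$ has zero loss on $S$. So some function allowed in step 2 of Algorithm~\ref{alg:poly} has expected loss at most $R(\psi)+\eta\sum_SM(S)$. The expectation of the average training loss of $\hat q$ is no larger.

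For $t$ uniform on $[0,1]$, the probability that $1\{\hat q(\bx)>t\}\ne y$ is at most $\ell(\hat q(\bx),y)$. Hence the training error of $\hat\psi$ is at most the average training loss of $\hat q$. The possible output rules have VC dimension at most $C(p+1)^K/\epsilon^2$. By (F4), passing from training error to true error costs at most $\epsilon/2$ in expectation, provided that $C'$ is large enough. Averaging over the first sample, we get
\[
\Ex R(\hat\psi)\le R(\psi)+\eta(A_dE_d+\epsilon/2)+\epsilon/2\le R(\psi)+\delta E_d+\epsilon.
\]
Take the infimum over $\psi$. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}

Let $\varphi$ be the standard normal density and put $K=\lceil16a\rceil+8$. Take a nonzero smooth function $b$ with compact support, and let $r=c\,b^{(K+1)}/\varphi$. Integration by parts shows that $\int t^jr(t)\varphi(t)\,dt=0$ for $0\le j\le K$. Choose $c>0$ so small that $|r|\le1/2$ and $\{\log(1+r)\}''\le1$. Then $(1+r)\varphi$ is a log-concave density different from $\varphi$. Define $c_a$ by
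\[
e^{-c_a}=\int\sqrt{1+r}\,\varphi.
\]
Strict concavity of the square root gives $c_a>0$.

Let $s=\lfloor p/d\rfloor\ge p^{3/4}/2$, and let $\bx_{(1)},\dots,\bx_{(d)}$ be disjoint blocks of $s$ coordinates of $\bx$. Under the reference law $Q$, let $\bX\sim\mathcal N(\bzero,\bI)$ be independent of a uniform label $Y$. For a unit vector $\bv\in\R^s$, define $Q_\bv$ by its density with respect to $Q$:
\[
\Lambda_\bv(\bx,0)=1,\qquad\Lambda_\bv(\bx,1)=\prod_{j=1}^d\{1+r(\bv^\sT\bx_{(j)})\}.
\]
Under $Q_\bv$, both classes are log-concave and the priors are equal. Project onto the $d$ variables $\bv^\sT\bx_{(j)}$ and use $\min(f_0,f_1)\le\sqrt{f_0f_1}$. This gives $E_d\le e^{-c_ad}/2$.

Let $r_j$ be the coefficients of $r$ in the orthonormal Hermite basis. They vanish for $j\le K$, and $\sum_jr_j^2\le1$. By Mehler's formula and the independence of the blocks,
\[
\Ex_Q(\Lambda_\bu-1)(\Lambda_\bv-1)=\tfrac12\big[\{1+\chi(\bu^\sT\bv)\}^d-1\big],\qquad\chi(t)=\sum_{j>K}r_j^2t^j.
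\]
By Hoeffding's inequality for random sign vectors and a union bound, there is a set $\cV$ of $\lfloor\exp(\sqrt s/4)\rfloor$ unit vectors with $|\bu^\sT\bv|\le s^{-1/4}$ for $\bu\ne\bv$. Consider the Gram matrix in $L^2(Q)$ of the functions $\Lambda_\bv-1$, $\bv\in\cV$. Its diagonal entries are at most $2^d$. For large $p$ we have $s\ge\sqrt p$, so its other entries have absolute value at most $dp^{-K/8}\le p^{-2a}/2$.

Say that a query $\phi$ \emph{detects} $\bv$ if $|\Ex_{Q_\bv}\phi-\Ex_Q\phi|>p^{-a}$. Suppose that it detects $N$ vectors of $\cV$. Since $\Ex_Q\phi^2\le1$, the sum of the squares of these $N$ differences is at most the largest eigenvalue of the corresponding Gram submatrix. Thus
\[
Np^{-2a}\le2^d+Np^{-2a}/2,\qquad\text{so that}\qquad N\le2^{d+1}p^{2a}.
\]

Fix the random seed of the algorithm and answer every query with $\Ex_Q\phi$. Let $\psi_0$ be the output. Add the query $1\{\psi_0(\bx)\ne y\}$, whose mean under $Q$ is $1/2$. For large $p$, the fraction of $\cV$ detected by at least one query is at most
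\[
\frac{\{\exp(p^{1/4})+1\}\,2^{d+1}p^{2a}}{\lfloor\exp(\sqrt s/4)\rfloor}\le p^{-a},
\]
because $\sqrt s\ge p^{3/8}/\sqrt2$ and $d\le p^{1/4}$.

Under $Q_\bv$, answer each query with $\Ex_Q\phi$ whenever this is valid, and with its true mean otherwise. If $\bv$ is undetected, the algorithm returns $\psi_0$, whose error is at least $1/2-p^{-a}$. So the error averaged over the seed and over $\bv\in\cV$ is at least $1/2-2p^{-a}$. Some $\bv$ attains this average. \qed

\subsection{Proof of Proposition~\ref{prop:wedge}}

The two truncated wedges have the same volume $V_s$, and $W_0\cap W_1$ is bounded. Hence $2V_sE_3$ is a positive constant for large $s$. Suppose that the ratio stays bounded along a sequence $s\to\infty$. Then there are quadratic polynomials $q_s$ whose misclassified volumes in the truncated wedges are bounded. We may scale their coefficient vectors to have norm one, and pass to a subsequence with $q_s\to q\ne0$. By Fatou's lemma, the sets $W_1\cap\{q<0\}$ and $W_0\cap\{q>0\}$ have finite volume.

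Let $q^*$ be the leading homogeneous part of $q$. It is nonnegative on the cone $\{|x_2|<x_3\}$, since otherwise $q$ would be negative on the distant part of an open cone inside $W_1$. Likewise, $q^*$ is nonpositive on $\{|x_1|<-x_3\}$.

If $q$ has degree two, then $q^*$ is even. It therefore vanishes on the open set $\{\max(|x_1|,|x_2|)<x_3\}$, which is impossible. If $q$ has degree one, then it involves neither $x_1$ nor $x_2$, because the two cones contain lines parallel to the first and second axes, respectively. So in every remaining case $q$ depends only on $x_3$. It then has a constant nonzero sign on some layer $\{t_1<x_3<t_2\}$ with $-1<t_1<t_2<1$. Both wedges have infinite volume in this layer, a contradiction. \qed

\end{document}
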